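# Rejecting scenarios saves data in scenario optimization with many sources

Claude

*Autonomous unpublished manuscript*

***Abstract*— In scenario optimization, the "complexity" of the solution indicates when enough observations have been collected from one distribution. We study decisions that must have risk at most ε, with confidence 1−β, under each of K unknown distributions, which supply independent observations on demand. If the complexity is at most j, treating these sources separately takes order Kj/ε scenarios. We give an incremental scheme that uses O((K log(K/β) + j min{j,K} log³(2j))/ε) scenarios without knowing j. It only requires that sampled programs have a solution, with ties broken by a fixed order. In the worst case over linear programs of complexity at most j, possibly degenerate and of larger dimension, this count is optimal up to logarithmic factors. The scheme rejects some of the scenarios it collects, and this is necessary: for a convex program in d ≥ 144 log₂⁴K variables, any scheme that returns the solution with all collected scenarios needs order Kd/ε of them. For convex programs with a cost tolerance and a known volume bound, we also obtain a count that is additive in K and d up to logarithms.**

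***Index Terms*— scenario optimization, multiple chance constraints, sequential sampling, sample complexity.**

## I. Introduction

Given a finite list $S$ of observations, or "scenarios", a scenario program has the form

$$\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to: } x\in\bigcap_{\delta\in S}\mathcal X_\delta , \tag{1}$$

where $\mathcal X_\delta$ is the set of decisions that are acceptable in situation $\delta\in\Delta$. We write $x(S)$ for its solution.

Often one decision has to serve many environments. A controller runs under many operating conditions, and a treatment is used in many hospitals. Each environment has its own distribution, and each experiment is performed in one of them. We model this by $K$ unknown probabilities $\mathbb P_1,\dots,\mathbb P_K$ on $\Delta$, the *sources*. A *scheme* repeatedly selects a source in the light of what it has seen, receives an independent draw from it, and eventually returns a decision $x^*$. The total number of draws is denoted by $N$.

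*Definition 1 (risks and reliability):* The risk of $x$ under source $k$ is $V_k(x)=\mathbb P_k\{\delta: x\notin\mathcal X_\delta\}$. Let
$$J^*=\inf\{c(x):x\in\mathcal X,\ V_k(x)=0\text{ for all }k\}.$$
A scheme is $(\epsilon,\beta)$-*reliable* on an instance if, with probability at least $1-\beta$, it halts and returns $x^*\in\mathcal X$ with
$$\max_k V_k(x^*)\le\epsilon\quad\text{and}\quad c(x^*)\le J^*. \tag{2}$$
⋆

For a convex program in $d$ variables, one can obtain (2) by applying the bound of [3] to each source. This takes order

$$\frac K\epsilon\left(d+\ln\frac K\beta\right) \tag{3}$$

scenarios. In [5], $d$ is replaced by a structural rank of each constraint.

For $K=1$, Garatti, Carè and Campi [1] showed how to avoid paying for $d$. Building on [4], they enlarge the sample until the observed number of support constraints, the complexity, is small enough. Their aim is to reach a declared risk with as few experiments as possible.

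With several sources, the same aim requires deciding *where* to experiment as well as when to stop. A solution of complexity $j$ is supported by at most $j$ sources, so paying $j/\epsilon$ at all $K$ of them looks excessive. The obstacle is that sampling the relevant sources moves the solution, and other sources then become relevant.

### A. The contribution of this paper

We determine the worst-case number of scenarios as a function of $K$ and of a bound $j$ on the complexity. Up to logarithmic factors, it is

$$\frac{K+j\min\{j,K\}}{\epsilon}. \tag{4}$$

The upper bound (Theorem 1) is attained by an incremental scheme that returns a solution of (1). The scheme does not know $j$, sets no data aside for validation, and needs neither convexity nor non-degeneracy. When $K$ exceeds $j^2$ by logarithmic factors, it uses $O(\epsilon^{-1}\ln(K/\beta))$ scenarios per source on average, so the complexity no longer affects the price per source.

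The lower bound (Theorem 2) holds for all schemes. It uses linear programs that are degenerate and have more than $j$ variables.

The scheme has one unusual feature: a new scenario is *rejected* if it is violated by a solution that its own source has already approved. Theorem 3 shows that some form of rejection is needed. If every collected scenario is enforced, as in [1], then for a suitable convex program with $d\ge144\log_2^4K$ no allocation or stopping rule improves on the order $Kd/\epsilon$.

Finally, Theorem 4 replaces the second term of (4) by $d$ times a logarithm. It applies to convex programs when a cost tolerance is allowed and a lower bound on the volume of the robustly feasible set is known.

Within the scenario literature, [6] bounds the risk when agents hold separate samples of given sizes, and [7] adapts [1] to a class of non-convex programs. Sharp certificates for a single sample are given in [8], under an ordering assumption like ours. These works do not allocate experiments adaptively among sources.

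The closest results concern collaborative learning [9]–[11]. There, a class of VC dimension $v$ is learned on $K$ distributions from about $(v+K)/\epsilon$ examples. The common predictor is a majority vote, which is not a decision in $\mathcal X$. Requiring a member of the class is known to force a multiplicative dependence on $v$ and $K$ in the agnostic setting [12].

Several of our tools come from earlier work. Doubling the effort on unsatisfied sources is used in [9]. The counting argument rests on Clarkson's observation that a basis contains a violated constraint for every inferior solution [13]. Lemma 2 is a variant of the subsampling argument for stable compression [14]. Giving up on difficult examples is familiar from boosting [15]. The admission test, and the resulting bound on the number of iterations, are to our knowledge new.

### B. Structure of the paper

Section II describes the scheme, and Section III states its guarantees. Section IV gives the two lower bounds. Section V treats convex programs with a cost tolerance, and Section VI concludes. All proofs are in the Appendix.

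## II. The sequential scheme

### A. Assumptions and preliminary results

*Assumption 1 (existence and tie-break):* There is a total order $\prec$ on $\mathcal X$ such that $c(x)<c(x')$ implies $x\prec x'$. For every finite list $S$, including the empty one, the feasible set of (1) has a least element $x(S)$. ⋆

The usual convex tie-break rules are covered. We take all events and maps to be measurable. Scenarios in different positions of a list count as distinct, and sublists keep their order.

*Definition 2 (complexity):* A scenario of $S$ is a *support constraint* if deleting it changes $x(S)$. An instance has *complexity at most $j$* if, for any fixed numbers of draws from the sources, the resulting program has at most $j$ support constraints with probability one. ⋆

A convex program in $d$ variables with a convex tie-break has complexity at most $d$ [2].

To include degenerate programs, we use a greedy reduction as in [16]. Scan $S$ from its last scenario to its first, and delete a scenario whenever doing so leaves the solution unchanged. The remaining list $B(S)$ is the *basis*. In the non-degenerate case, it is the list of support constraints.

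*Lemma 1:* Under Assumption 1:

(a) $x(B(S))=x(S)$, and every scenario of $B(S)$ is a support constraint of $B(S)$.

(b) If $B(S)\subseteq S'\subseteq S$, then $x(S')=x(S)$ and $B(S')=B(S)$.

(c) If $S$ is an initial segment of $S'$ and $x(S')=x(S)$, then $B(S')=B(S)$.

(d) Every $x\prec x(S)$ violates a scenario of $B(S)$. ⋆

The proof is in Appendix A. If the complexity is at most $j$, then almost surely every basis formed from the draws has at most $j$ elements. This follows from (a), because $K$ infinite streams have only countably many finite sublists.

### B. Incremental optimization with an admission test

Each source supplies scenarios in batches, numbered by their *level* $\ell=1,2,\dots$. For $\epsilon,\beta\in(0,1)$, set

$$L=\left\lceil\ln\frac K\beta\right\rceil,\qquad q_\ell=2^{\ell-1}L,\qquad \epsilon_\ell=\frac{\epsilon}{\ell(\ell+1)},\qquad n_\ell=\left\lceil\frac{4q_\ell}{\epsilon_\ell}\right\rceil. \tag{5}$$

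A batch of level $\ell$ has $n_\ell$ scenarios. Its source is sampled again once $q_\ell$ of them have appeared in a basis.

**Algorithm 1** (input: $\epsilon,\beta$; output: $x^*$)

0. For each $k$, set $\ell_k:=1$ and $A_k:=\emptyset$, and collect a batch of $n_1$ scenarios from source $k$. Let $S$ list all these scenarios.
1. Compute $x:=x(S)$ and $B(S)$. *Mark* the scenarios of $B(S)$. Marks are permanent.
2. For each $k$: IF the latest batch of source $k$ has fewer than $q_{\ell_k}$ marked scenarios, THEN the source *approves* $x$, and $x$ is added to $A_k$; ELSE the source *objects*.
3. IF no source objects, THEN RETURN $x^*:=x$.
4. For each objecting source $k$, in increasing order of $k$, set $\ell_k:=\ell_k+1$ and collect a new batch of $n_{\ell_k}$ scenarios. Append to $S$ those that pass the *admission test*
$$A_k\subseteq\mathcal X_\delta, \tag{6}$$
and reject the others. GOTO step 1. ⋆

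Test (6) discards scenarios that expose a fault in an approved solution, which may seem the wrong thing to do. However, the faults of *all* solutions approved by a source have, with high confidence, total probability at most $\epsilon$ under that source. They can therefore be tolerated.

In return, an admitted scenario can be violated only by the few solutions to which its source objected. Every earlier, different solution must violate the current basis, so there cannot be many earlier solutions. This is what stops the solution from wandering through all $K$ sources.

## III. Risk and number of scenarios

*Theorem 1:* Let Assumption 1 hold, and let $\mathbb P_1,\dots,\mathbb P_K$ be arbitrary.

(a) The probability that Algorithm 1 halts with $\max_kV_k(x^*)>\epsilon$ is at most $\beta$.

(b) Let $j\ge1$ and $\lambda=3\log_2j+6$. On every run whose bases have at most $j$ scenarios, the algorithm halts within $\lambda\min\{j,K\}+1$ iterations, and

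$$N\le\frac9\epsilon\left[KL+\lambda^3\,j\min\{j,K\}\right]. \tag{7}$$

Here $N$ includes the rejected scenarios.

In particular, on every instance of complexity at most $j$, the algorithm is $(\epsilon,\beta)$-reliable and (7) holds almost surely. ⋆

The proof is in Appendix B. Part (b) depends only on the complexities actually encountered, which may be far below any a priori bound.

*Remark 1 (the observable that sets the price):* Let $m$ be the number of marked scenarios and $\Lambda$ the highest level reached. The proof shows that

$$N\le\frac9\epsilon\left[KL+\Lambda(\Lambda+1)\,m\right],\qquad \Lambda\le2+\log_2\max\{m,1\}. \tag{8}$$

The quadratic term in (7) is thus paid only if the basis is renewed many times.

Suppose, for instance, that a scenario of $S$ left out of one basis never enters a later one. This holds almost surely when $\sum_ix_i$ is minimized over $[0,1]^d$ subject to $x\ge\delta$, where $\delta\in[0,1]^d$ has atomless coordinates. A source can then object only if it objected at all previous iterations. There are at most $\Lambda$ iterations, so $m\le j\Lambda$, and (7) holds without the factor $\min\{j,K\}$. ⋆

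## IV. Fundamental limits

### A. A lower bound for all schemes

*Theorem 2:* There is an absolute constant $\kappa>0$ with the following property. Let $K\ge1$, $j\ge2$, $\epsilon\le1/4$ and $\beta\le1/8$. Suppose that a scheme is $(\epsilon,\beta)$-reliable on all linear programs with $K$ sources and complexity at most $j$. Then, on one such instance,

$$\mathbb E[N]\ge\frac\kappa\epsilon\left[K\ln\frac1\beta+j\min\left\{K,\frac j{\log_2j}\right\}\right]. \tag{9}$$
⋆

The proof is in Appendix C. The scheme may know $j$ and the constraint family, may randomize, and may return any point of $\mathcal X$.

Bounds (7) and (9) differ by a factor $O(\log K+\log^4j)$. In the worst case, and up to logarithms, each additional source therefore costs $j/\epsilon$ scenarios until there are about $j$ sources. Beyond that point, it costs $1/\epsilon$.

The programs in the proof have one linear inequality per scenario and $O(j^4)$ variables. The theorem establishes optimality in terms of the complexity, not of the dimension.

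### B. Enforcing every scenario prevents the saving

Call a scheme *retentive* if it returns $x(S)$, where $S$ lists all the scenarios it has collected. Its allocation and stopping rules are unrestricted.

*Theorem 3:* Let $K\ge2$, $d\ge144\log_2^4K$ and $\epsilon\le1/4$. There are a convex program in $d$ variables and $K$ sources such that every retentive scheme satisfies

$$\Pr\left\{N\le\frac{Kd}{500\,\epsilon}\ \text{ and }\ \max_kV_k(x^*)\le\epsilon\right\}\le\frac1{10}. \tag{10}$$

This holds even if the scheme knows the sources. ⋆

The proof is in Appendix D. The solution of the program constructed there detects a lightly sampled source and has large risk under it.

For example, let $K=d^2$, with $d$ large and $\beta\le1/8$ fixed. On this program, a reliable retentive scheme needs order $d^3/\epsilon$ scenarios, like the one-shot design (3). Algorithm 1 uses $O(d^2\log^3d/\epsilon)$.

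## V. A refined approach for convex programs

The marking rule can also be combined with the classical center-of-gravity method [17]. Cutting planes driven by random constraints are well established for one source, see, e.g., [18].

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with positive volume. Let $c$ be convex and continuous, and let the sets $\mathcal X_\delta$ be convex. Put $F=\{x\in\mathcal X:V_k(x)=0\text{ for all }k\}$. Suppose that we know $\rho\in(0,1]$ with $\operatorname{vol}F\ge\rho^d\operatorname{vol}\mathcal X$. For a tolerance $\eta\in(0,1)$, let
$$T=\left\lfloor2.2\,d\ln\frac1{\eta\rho}\right\rfloor+1.$$

**Algorithm 2** (a batch of level $\ell$ now has $\lceil4q_\ell/\epsilon\rceil$ scenarios)

0. Set $G:=\mathcal X$ and collect a batch of level 1 from each source.
1. Repeat the following $T$ times, stopping earlier if $\operatorname{vol}G=0$. Let $x$ be the centroid of $G$.
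   - IF $x$ violates a scenario in a current batch, THEN mark the first such scenario $\delta$ and set $G:=G\cap\mathcal X_\delta$. If that batch has level $\ell$ and now has $q_\ell$ marks, replace it by a batch of level $\ell+1$ from the same source.
   - ELSE approve $x$ and set $G:=G\cap\{x':c(x')<c(x)\}$.
2. RETURN the approved point of least cost. ⋆

*Theorem 4:* Under the assumptions of this section, Algorithm 2 collects at most $(5KL+9T)/\epsilon$ scenarios. With probability at least $1-\beta$, it returns $x^*$ with
$$\max_kV_k(x^*)\le\epsilon,\qquad c(x^*)\le J^*+\eta\left(\max_{\mathcal X}c-\min_{\mathcal X}c\right).$$
⋆

The proof is in Appendix E. The theorem counts scenarios and makes no claim about the effort of computing centroids.

## VI. Conclusions

The complexity can be used to decide where to experiment as well as when to stop. With $K$ sources and complexity at most $j$, the worst-case requirement is $(K+j\min\{j,K\})/\epsilon$ scenarios up to logarithms. It can be met by a scenario solution without knowing $j$, provided that some observations are rejected.

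The constants have not been optimized, and (7) improves on the one-shot count only for large $K$ and $j$. We have not determined the exact logarithmic factors, or the best dependence on $d$ for convex programs without a volume bound.

## Appendix

### A. Proof of Lemma 1

If $A\subseteq A'\subseteq S$, then $x(A)\preceq x(A')\preceq x(S)$. Hence the family
$$\mathcal R(S)=\{A\subseteq S:x(A)=x(S)\}$$
is closed under enlargement within $S$.

Compare two sublists by the last scenario on which they differ, calling smaller the one that omits it. The scan deletes a scenario exactly when some member of $\mathcal R(S)$ omits it and agrees with the choices already made. So $B(S)$ is the smallest member of $\mathcal R(S)$. This gives (a).

In (b), we have $x(S')=x(S)$ and $B(S)\in\mathcal R(S')\subseteq\mathcal R(S)$. The smallest members therefore coincide.

In (c), $B(S)$ belongs to $\mathcal R(S')$ and is smaller than every sublist that uses a scenario outside $S$. Thus $B(S')\subseteq S\subseteq S'$, and (b) applies.

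Finally, a point $x\prec x(S)$ feasible for $B(S)$ would contradict (a). This proves (d). ■

### B. Proof of Theorem 1

Write $x_t$ and $B_t$ for the solution and the basis at iteration $t$.

*Part (a).* Draw in advance independent batches for all sources and levels. Fix $k$ and $\ell$, and condition on every batch except the level-$\ell$ batch of source $k$. Denote that batch by $\delta_1,\dots,\delta_n$, with $n=n_\ell$.

The run up to the request for this batch is now fixed. Suppose that the request occurs, since otherwise this level contributes nothing below. Let $Q$ be the set of $\delta\in\Delta$ that pass (6) at that moment. For $\ell=1$, $Q=\Delta$.

For $I\subseteq[n]:=\{1,\dots,n\}$, let $R(I)$ be the run in which the batch is replaced by $(\delta_i)_{i\in I}$. All other batches and all thresholds are unchanged, so the actual run is $R([n])$.

Define $U_t(I)$ as the set of $\delta\in Q$ violated by some solution that source $k$ approves in $R(I)$, at level $\ell$, by iteration $t$. These sets increase with $t$ and depend only on $(\delta_i)_{i\in I}$. They remain constant after the run halts or the source leaves level $\ell$.

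No $\delta_i$ belongs to $U_t([n])$. Indeed, a rejected $\delta_i$ is outside $Q$, and an admitted one is satisfied by all subsequent solutions.

Suppose that $\mathbb P_k(U_t([n]))>\epsilon_\ell$ for some $t$, and take the first such $t$. Source $k$ approves $x_t$ at level $\ell$. Hence the set $M\subseteq[n]$ of indices marked by iteration $t$ has $|M|<q_\ell$.

We claim that, for every $I\supseteq M$, the runs $R(I)$ and $R([n])$ have the same solutions and bases through iteration $t$. Assume that they agree before iteration $r\le t$. Their lists at iteration $r$ then differ only by scenarios $\delta_i$ with $i\notin I$, and none of these is in $B_r$. By Lemma 1(b), the solutions and bases agree at iteration $r$. So do the marks, the approvals and the admissions from other batches, which completes the induction.

Thus $U_t(I)=U_t([n])$ for all $I\supseteq M$. Lemma 2 in Appendix F gives

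$$\Pr\{\exists t:\ \mathbb P_k(U_t([n]))>\epsilon_\ell\}\le2^{q_\ell-1}e^{-2q_\ell}\le\tfrac12e^{-q_\ell}. \tag{11}$$

Remove the conditioning and sum over $k$ and $\ell$. Since $L\ge1$, the total is at most

$$\frac K2\sum_{i\ge1}e^{-iL}\le Ke^{-L}\le\beta. \tag{12}$$

Suppose that none of these events occurs and that the algorithm halts. Every source $k$ approves $x^*$. If $x^*$ violates $\delta$, consider the first solution approved by $k$ that violates $\delta$, and let $\ell$ be the level at which it was approved. Then $\delta$ belongs to the set $Q$ for $(k,\ell)$, and hence to the final set $U_t([n])$ for $(k,\ell)$. Consequently,
$$V_k(x^*)\le\sum_{\ell\ge1}\epsilon_\ell=\epsilon.$$

*Part (b).* Consider the run just after step 1 of any iteration $t$. Let $\Lambda$ be the highest level collected, $m$ the number of marked scenarios, and $D$ the number of distinct solutions so far. Since $S$ only grows, $x_1\preceq\dots\preceq x_t$.

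Take an admitted scenario $\delta$ of level $\ell$. All solutions computed after its admission satisfy it. Of those computed before, the ones approved by its source satisfy it by (6), and its source objected exactly $\ell-1$ times. So at most $\Lambda-1$ of the solutions violate $\delta$.

By Lemma 1(d), each of the $D-1$ solutions different from $x_t$ violates a scenario of $B_t$. Therefore
$$D-1\le j(\Lambda-1). \tag{13}$$
Every earlier iteration raised the level of some source, so also
$$D-1\le t-1\le K(\Lambda-1). \tag{14}$$
By Lemma 1(c), equal solutions have the same basis. Hence
$$m\le jD\le j\min\{j,K\}\,\Lambda. \tag{15}$$

If $\Lambda\ge2$, some batch of level $\Lambda-1$ has at least $q_{\Lambda-1}$ marks, and so $2^{\Lambda-2}\le m\le j^2\Lambda$. Using $\Lambda\le2\cdot2^{\Lambda/3}$, we get $2^{2\Lambda/3}\le8j^2$. In all cases,
$$\Lambda\le3\log_2j+4.5\le\lambda-1. \tag{16}$$
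These bounds hold at every iteration, so (14) forces the algorithm to halt.

If $x_t=x_{t-1}$, iteration $t$ creates no mark. Each source either approved at iteration $t-1$ or has a new, unmarked batch, so the algorithm halts. There are thus at most $D+1\le\lambda\min\{j,K\}+1$ iterations.

The initial batches contain $Kn_1\le9KL/\epsilon$ scenarios. A batch of level $\ell+1\le\Lambda$ has size
$$n_{\ell+1}=\left\lceil\frac{8q_\ell(\ell+1)(\ell+2)}\epsilon\right\rceil\le\frac{9q_\ell\Lambda(\Lambda+1)}\epsilon .$$
Charge this batch to $q_\ell$ marked scenarios in the preceding batch of its source. No scenario is charged twice, which proves (8). Inequalities (15) and (16) then give (7).

Finally, take a sequence of decisions with zero risks whose costs tend to $J^*$. Almost surely, they all satisfy every scenario drawn, so $c(x^*)\le J^*$. If no such decision exists, $J^*=+\infty$ and there is nothing to prove. ■

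### C. Proof of Theorem 2

It suffices to obtain each term of (9) on some instance. Let $N_k$ be the number of draws from source $k$.

*First term.* Minimize $x\in[0,1]$ subject to $x\ge\delta$, where $\delta\in\{0,1\}$. The complexity is at most 1. In instance 0, every source always gives $\delta=0$. In instance $k$, source $k$ instead gives $\delta=1$ with probability $2\epsilon$.

Let $A$ be the event that the scheme returns 0. Reliability gives $\Pr_0(A)\ge1-\beta$ and $\Pr_k(A)\le\beta$. Restricting to runs that see only zeros and using Jensen's inequality,
$$\beta\ge\mathbb E_0\left[\mathbf 1_A(1-2\epsilon)^{N_k}\right]\ge(1-\beta)(1-2\epsilon)^{\mathbb E_0[N_k\mid A]} .$$
We have $-\ln(1-2\epsilon)\le4\epsilon$ and $\ln\frac{1-\beta}\beta\ge\frac12\ln\frac1\beta$. Summing over $k$ gives
$$\mathbb E_0[N]\ge\frac{K\ln(1/\beta)}{10\epsilon}.$$
For $j<32$, this already implies (9) with a suitable $\kappa$.

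*Second term: the program.* Let $j\ge32$, and set
$$r=\lceil2\log_2j\rceil,\qquad g=\left\lfloor\frac j{2r+2}\right\rfloor\ge1,\qquad h=\min\{K,g\}.$$
The nonnegative variables are $w_1,\dots,w_{h+1}$ and $x_{k,i,y}$, where $k\in[h]$, $i\in[g]$ and $y\in\mathbb F_2^r$. The set $\mathcal X$ is defined by
$$\sum_{k=1}^{h+1}w_k=1,\qquad\sum_yx_{k,i,y}=w_k\quad(k\in[h],\ i\in[g]).$$
The cost is $\sum_kkw_k$. Ties are broken by minimizing $\sum\nu(y)x_{k,i,y}$, where $\nu(y)$ is the integer with binary digits $y$.

A scenario is either vacuous or a tuple $(k,i,a,b)$, with $a\in\mathbb F_2^r$ and $b\in\mathbb F_2$. The tuple imposes
$$\sum_{y:\ \langle a,y\rangle\ne b}x_{k,i,y}\le0 .$$
We regard it as the equation $\langle a,y\rangle=b$ in *cell* $i$ of *mode* $k$.

Given a list, let $k$ be the first mode whose equations are consistent in every cell. Mode $h+1$ has no equations and always qualifies. The solution has $w_k=1$ and, if $k\le h$, selects the least consistent $y$ in each cell.

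Each earlier mode is excluded by at most $r+1$ equations in one cell. In mode $k$, at most $r$ equations per cell determine the consistent vectors. So a sublist of at most $h(r+1)+gr\le j$ scenarios reproduces the solution. Every support constraint belongs to this sublist, and the complexity is at most $j$.

*The sources.* Sources $k>h$ are always vacuous. In instance 0, source $k\le h$ is vacuous with probability $1-4\epsilon$. Otherwise it gives $(k,i,a,b)$, with $i,a,b$ independent and uniform.

If $w_k>0$ for some $k\le h$, every cell of mode $k$ has a positive variable, so $V_k\ge2\epsilon$. The event $A$ that the scheme returns $w_{h+1}=1$ therefore has $\Pr_0(A)\ge1-\beta$.

For $k\le h$ and $Y=(y_1,\dots,y_g)\in(\mathbb F_2^r)^g$, instance $(k,Y)$ differs only in that source $k$ sets $b=\langle a,y_i\rangle$. There $J^*\le k<h+1$, so $A$ has probability at most $\beta$.

*Indistinguishability.* Choose $Y$ uniformly, and consider the first $n=\lfloor gr/(16\epsilon)\rfloor$ draws of source $k$. If the vectors $a$ are linearly independent within each cell, the bits $b$ are independent and uniform, as in instance 0.

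A cell with $Z$ draws has dependent vectors with probability at most $2^{Z-r}$, by a union bound over subsets. Moreover,
$$\mathbb E[2^Z]=(1+4\epsilon/g)^n\le e^{r/4}\le2^{r/2}.$$
The two laws of the $n$ draws are thus within total variation $g2^{-r/2}\le g/j\le1/8$.

The event $A\cap\{N_k\le n\}$ depends on source $k$ only through these draws. Hence $\Pr_0(A\cap\{N_k\le n\})\le\beta+1/8$, and so $\Pr_0\{N_k>n\}\ge5/8$. Summing over $k\le h$,
$$\mathbb E_0[N]\ge\frac58\cdot\frac{hgr}{16\epsilon}.$$
Since $g\ge j/(4r+4)$, this gives the second term of (9). ■

### D. Proof of Theorem 3

The construction estimates sample sizes through random bits, in the spirit of probabilistic counting [19].

Let $D=\lfloor\log_2K\rfloor$. Identify $2^D$ of the sources with the leaves of a complete binary tree of depth $D$, and make the others vacuous. Set
$$W=18D^2(D+3),\qquad H=d-WD,\qquad\gamma=1+1/D .$$
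Since $WD\le72D^4$, we have $H\ge d/2\ge72D^4$. Define
$$b_0=\frac{2^DH}{16e^2\epsilon},\qquad b_i=\frac{\gamma^2}2\,b_{i-1}\quad(i=1,\dots,D).$$
Then $b_0\ge Kd/(500\epsilon)$ and $b_D\le H/(16\epsilon)$. Define $p_i$ by $(1-p_i)^{\gamma b_{i-1}/2}=1/2$.

*The program.* Write a Boolean point of $\mathcal X=[0,1]^d$ as $(z_1,\dots,z_D,y)$, with $z_i\in\{0,1\}^W$ and $y\in\{0,1\}^H$. It determines a path $v_0,\dots,v_D$ from the root. The node $v_i$ is the right child of $v_{i-1}$ if $z_i$ has at least $W/2$ ones, and the left child otherwise.

A scenario of source $k$ consists of $k$ and the following independent components:

- vectors $f_1,\dots,f_D\in\{0,1\}^W$, where $f_i$ has independent Bernoulli$(p_i)$ entries;
- an index $a$, uniform on $[H]$ with probability $4\epsilon$ and absent otherwise.

It places two requirements on a Boolean point:

- for each $i$, if $k$ is in the subtree of the left child of $v_{i-1}$, then $z_i\ge f_i$;
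- if $k=v_D$ and $a$ is present, then $y_a=1$.

Let $\mathcal X_\delta$ be the convex hull of the Boolean points that meet these requirements. It contains no other Boolean point. The coordinates are minimized lexicographically.

The solution is obtained by setting each coordinate, in order, to 1 if some scenario requires it and to 0 otherwise. To see this, assume it for an initial segment of the coordinates. That segment defines a face of the cube. On this face, $\mathcal X_\delta$ is the hull of its Boolean points in the face. Whether the next coordinate is required to be 1 depends only on the segment. If it is required, it equals 1 at every feasible point of the face. If not, the segment followed by $0,1,\dots,1$ is feasible.

Thus, in the solution, $z_i$ is the entrywise maximum of the vectors $f_i$ collected in the subtree of the left child of $v_{i-1}$. The vector $y$ records the indices collected from source $v_D$.

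*A good event.* Give each node of depth $i$ an independent stream of vectors distributed as $f_i$, and each leaf an independent stream of possibly absent indices. Generate a draw from source $k$ by taking the next unused entry of each stream along its path. For any scheme, this produces the correct law.

For each left child at depth $i$, consider two conditions:

1. The maximum of the first $\lfloor b_{i-1}/2\rfloor$ vectors in its stream has fewer than $W/2$ ones.
2. The maximum of the first $\lceil b_i\rceil$ vectors has at least $W/2$ ones.

An entry of the first maximum is zero with probability at least $2^{-1/\gamma}\ge\frac12+\frac1{6D}$. An entry of the second is zero with probability at most $2^{-\gamma}\le\frac12-\frac1{4D}$. By Hoeffding's inequality, each condition fails with probability at most $e^{-W/(18D^2)}=e^{-D-3}$.

For each leaf, consider a third condition:

3. Fewer than $3H/4$ of its first $\lfloor H/(16\epsilon)\rfloor$ draws carry an index.

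The count in condition 3 is binomial with mean at most $H/4$. By the exponential Markov inequality, the condition fails with probability at most $e^{(e-1)H/4-3H/4}\le e^{-H/4}$.

All the conditions hold except with probability at most
$$2^{D+1}e^{-D-3}+2^De^{-H/4}<1/10.$$

*Conclusion.* Assume that they hold and that $N\le b_0$. Let $n(v)$ count the draws in the subtree of $v$. We show by induction that $n(v_i)\le b_i$ along the path of $x^*$.

This holds at the root. If the path turns left at depth $i$, condition 2 gives $n(v_i)\le b_i$. If it turns right, condition 1 shows that the left child received more than $b_{i-1}/2$ draws. Then $n(v_i)<b_{i-1}/2\le b_i$.

So source $v_D$ received at most $H/(16\epsilon)$ draws. By condition 3, more than $H/4$ entries of $y$ are zero, and
$$V_{v_D}(x^*)>\frac H4\cdot\frac{4\epsilon}H=\epsilon .$$
This proves (10). ■

### E. Proof of Theorem 4

The initial batches contain at most $5KL/\epsilon$ scenarios. A batch of level $\ell+1$ contains at most $9q_\ell/\epsilon$ and is charged to the $q_\ell$ marks of its predecessor. There are at most $T$ marks, which gives the count.

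For the risk, fix a batch of level $\ell$, condition on the others, and define the runs $R(I)$ as in Appendix B. Let $U_t(I)$ be the set of scenarios violated by some point approved by iteration $t$ while that batch is current. Approved points satisfy the whole current batch. At an approval, that batch has fewer than $q_\ell$ marks.

Deleting scenarios that are unmarked at iteration $t$ does not change the run up to $t$, since only the first violated scenario is ever used. Lemma 2 therefore gives (11) with $\epsilon$ in place of $\epsilon_\ell$. By (12), with probability at least $1-\beta$, every approved point has all its risks at most $\epsilon$.

For the cost, we use Grünbaum's theorem [20]: a closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Each iteration intersects $G$ with a convex set that misses its centroid, so it multiplies the volume by at most $1-1/e$. At termination,
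$$\operatorname{vol}G<(\eta\rho)^d\operatorname{vol}\mathcal X.$$

The set $F$ is convex. By Fubini's theorem, almost surely almost every point of $F$ satisfies all the scenarios. For any $x^\circ\in F$, the set $(1-\eta)x^\circ+\eta F\subseteq F$ has volume at least $(\eta\rho)^d\operatorname{vol}\mathcal X$. So one of its points, say $x'$, was removed at an approval. Hence an approved point exists, and
$$c(x^*)\le c(x')\le c(x^\circ)+\eta\left(\max_{\mathcal X}c-\min_{\mathcal X}c\right).$$
Taking the infimum over $x^\circ\in F$ completes the proof. ■

### F. Auxiliary lemma

*Lemma 2:* Let $\delta_1,\dots,\delta_n$ be independent with law $\mathbb P$, let $\alpha\in(0,1)$, and let $q\ge1$ be an integer. For every $I\subseteq[n]$, let $U_1(I)\subseteq U_2(I)\subseteq\cdots$ be subsets of $\Delta$ determined by $(\delta_i)_{i\in I}$.

Let $E$ be the event that there exist $t$ and $M\subseteq[n]$, with $|M|<q$, such that for every $I\supseteq M$ the set $U_t(I)$ has probability greater than $\alpha$ and contains none of $\delta_1,\dots,\delta_n$. Then
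$$\Pr(E)\le2^{q-1}e^{-\alpha n/2}.$$

*Proof:* Let $U^\circ(I)$ be the first set $U_t(I)$ with probability greater than $\alpha$, if there is one. Let $E_I$ be the event that $U^\circ(I)$ exists and contains no $\delta_i$ with $i\notin I$. Conditioning on $(\delta_i)_{i\in I}$ gives $\Pr(E_I)\le(1-\alpha)^{n-|I|}$.

On $E$, we have $U^\circ(I)\subseteq U_t(I)$ for every $I\supseteq M$. So at least $2^{n-q+1}$ of the events $E_I$ occur, and
$$2^{n-q+1}\Pr(E)\le\sum_{I\subseteq[n]}(1-\alpha)^{n-|I|}=(2-\alpha)^n\le2^ne^{-\alpha n/2}.$$
■
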